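# Tight Size Bounds for Self-Join-Free Queries from Entire Simple Degree Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Join size bounds based on $\ell_p$-norms of simple (single-attribute) degree sequences are tight for those norms, but the entire sequences can give polynomially smaller bounds. For entire sequences, a tight bound was known for Berge-acyclic queries over bags. We give a bound that is tight up to a query-dependent constant for every self-join-free conjunctive query under set semantics. It allows cycles, projections and relations of any arity. It rests on a structure theorem: up to constant factors in the output size and in the simple degree sequences, a worst-case instance is a union of polylogarithmically many normal databases.

For a fixed query, the bound is the optimum of a search problem of size polynomial in the compressed sequences. We show that this search cannot be avoided unless P = NP: for one fixed query, approximating the worst-case output size within any constant is NP-hard. The difficulty persists for pure power laws. For an explicit family of queries with ternary atoms, the power of the logarithm in the worst-case output size tends to zero along the family if and only if the arithmetic Kakeya conjecture holds.

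## 1 Introduction

A pessimistic cardinality estimator receives statistics and returns an output size that no consistent database can exceed. Its bound is *tight* if some consistent database attains it up to a query-dependent constant. The AGM bound [8] is tight for cardinalities. Abo Khamis, Nakos, Olteanu and Suciu [1] extended it, and the polymatroid bound [4], to $\ell_p$-norms of degree sequences. For *simple* sequences, which count tuples per value of one attribute, their answer is complete. A linear program gives a tight bound, and one highly regular instance, called a normal database, attains it.

Norms are summaries, and [1] already observes that they can yield a weaker bound than the sequences they summarize. The natural goal is therefore a tight bound for the sequences themselves. Deeds et al. [11] found one for Berge-acyclic queries over bags. Their method does not cover cyclic queries (see the survey [2]), and they do not prove it tight over sets. In general the worst case could be located only within a polylogarithmic factor, by splitting the data into degree classes.

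We determine it within a constant factor for all self-join-free conjunctive queries and all simple degree sequences. We also show that the factor left open by degree classes contains hard combinatorial problems, which have no counterpart for norms.

### 1.1 A Motivating Example

Consider the triangle query $R(X,Y)\wedge S(Y,Z)\wedge T(Z,X)$. Suppose that all six columns have degree sequence at most $(N,1,\dots,1)$, with $N$ ones. A value of degree one in both of its relations lies in at most one triangle, so the output has size $O(N)$. No bound based on norms can see this. The product database with $m=\lfloor\sqrt N\rfloor$ values per variable has $m^3$ answers. Its norms are no larger for any $p>0$, since $m^{p+1}\le N^p+N$.

Next consider the 4-cycle
$$R_1(X,Y)\wedge R_2(Y,Z)\wedge R_3(Z,W)\wedge R_4(W,X), \tag{1}$$
with the sequence $d_r=\lfloor N/r\rfloor$ in every column, where $N$ is a power of two. In a normal database all values in a column have the same degree. Each relation then has at most $N$ tuples, and there are at most $N^2$ answers.

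A union of normal databases does better. For each $0\le j<\log N$, take a product database with $2^j$ fresh values for each of $X,Z$ and $N/2^{j+1}$ fresh values for each of $Y,W$. The union satisfies the statistics and has $\frac14N^2\log N$ answers. This order is optimal. Give each value of $X$ or $Z$ the smaller of its two ranks. There are $O(r)$ pairs $(x,z)$ whose larger rank is $r$, and each extends to at most $(N/r)^2$ answers.

Here the pieces are disjoint. In general they must share input tuples, and the difficulty lies in choosing how they overlap.

### 1.2 Problem Definition

Relations are finite sets, logarithms are in base two, and $[m]=\{1,\dots,m\}$. A query has the form
$$Q(\mathbf F)=\bigwedge_j R_j(\mathbf Y_j),$$
with distinct symbols $R_j$, variables $\mathbf X=\bigcup_j\mathbf Y_j=\{X_1,\dots,X_n\}$, and output variables $\mathbf F\subseteq\mathbf X$. It is *full* if $\mathbf F=\mathbf X$. Values of different variables are regarded as distinct.

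For $X\in\mathbf Y$, the *degree* of an $X$-value in $\Pi_{\mathbf Y}R$ is the number of tuples of this projection that contain it. The simple degree sequence $\deg_R(\mathbf Y|X)$ lists these degrees in nonincreasing order. The position of a value in the list is its *rank*. We may omit $X$ when writing out $\mathbf Y$.

A *statistic* $\sigma$ consists of a conditional $(\mathbf Y_\sigma|X_\sigma)$, a guard atom containing $\mathbf Y_\sigma$, and a finite nonincreasing sequence $d^\sigma$ of positive integers, padded with zeros. A relation $R$ satisfies $\sigma$ *with slack $c$* if
$$\deg_R(\mathbf Y_\sigma|X_\sigma)_r\le c\cdot d^\sigma_{\lceil r/c\rceil}\quad\text{for all } r.$$
It *satisfies* $\sigma$ if this holds with $c=1$. Cardinality constraints are a special case: add a dummy variable and use a sequence of length one.

Let $\Sigma$ be a set of $s$ statistics, at most one per guard and conditional, so that $s$ is bounded in terms of $Q$. We assume that every variable occurs in some $\mathbf Y_\sigma$. A database satisfies $\Sigma$ if every guard satisfies its statistics.

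**Problem 1.** Determine, up to a factor depending only on $Q$, the maximum $U(Q,\Sigma)$ of $|Q(\mathbf D)|$ over databases $\mathbf D$ satisfying $\Sigma$.

It suffices to consider a single relation:
$$U(Q,\Sigma)=\max\{|\Pi_{\mathbf F}A| : A\text{ is a relation over }\mathbf X\text{ satisfying every }\sigma\in\Sigma\}. \tag{2}$$
In one direction, take $A$ to be the full join of $\mathbf D$. In the other, set $R_j=\Pi_{\mathbf Y_j}A$.

### 1.3 Main Results

**Contribution 1: A Tight Bound from Entire Sequences.** A *skeleton* is a relation $T$ over $\mathbf X$ in which every value $a$ carries a vector $\ell(a)\in\mathbb N^n$ of *exponents*. The *weight* of a tuple $\tau$ of values is
$$\mathrm{wt}(\tau)=\prod_{i\in[n]}\max_{a\in\tau}2^{\ell_i(a)},$$
and the empty tuple has weight one.

The *blow-up* $\widehat T$ consists of all tuples obtained as follows. Choose $t\in T$ and infinite bit strings $z_1,\dots,z_n$. Replace each value $a$ of $t$ by the *clone* that consists of $a$ and, for every $i$, the first $\ell_i(a)$ bits of $z_i$. Each tuple of $T$ thus becomes a normal relation, and $T$ records how these relations overlap.

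Let $M$ be the largest length of a sequence in $\Sigma$, and put
$$\Lambda=1+\lfloor\log M\rfloor,\qquad \Gamma=17n^2(s+1),\qquad c=2s\,\Gamma^n .$$
The *skeleton bound* is
$$\mathrm{SB}(Q,\Sigma)=\max_T\sum_{\tau\in\Pi_{\mathbf F}T}\mathrm{wt}(\tau),$$
where $T$ ranges over the skeletons with at most $(12n\Lambda)^{|\mathbf F|}$ tuples whose blow-up satisfies $\Sigma$ with slack $c$.

**Theorem 1.1.** *For every self-join-free conjunctive query $Q$ and every set $\Sigma$ of simple degree sequences as in Section 1.2,*
$$2^{-n}\,U(Q,\Sigma)\le \mathrm{SB}(Q,\Sigma)\le c^{2s}\,U(Q,\Sigma).$$

Hence $2^n\,\mathrm{SB}$ is a tight upper bound. The proof uses no information inequalities. It samples a few values of a worst-case instance and clones them. A random walk decides how often every other value must be cloned so that no degree grows much.

**Contribution 2: The Complexity of Tight Bounds.** As in [11], let each sequence be given as a *staircase*, a list of runs of equal degrees. The lengths and degrees of the runs are written in binary.

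**Theorem 1.2.** *Suppose that the sequences are given as staircases.*

1. *For every fixed self-join-free $Q$, deciding whether $\mathrm{SB}(Q,\Sigma)\ge B$ is in NP. Moreover, $U(Q,\Sigma)$ can be approximated within a factor $O(\Lambda^n)$ in polynomial time.*
2. *There is a fixed full self-join-free query $Q_0$ with nine variables such that approximating $U(Q_0,\Sigma)$ within any constant factor is NP-hard.*

So constant-factor estimation has short certificates for every query, and for some query it is as hard as any problem in NP. Unless P = NP, no efficiently constructible linear program does for entire sequences what the program of [1] does for norms.

**Contribution 3: Power Laws and the Arithmetic Kakeya Problem.** Let $F_k(L)$ be the least size of a set of integers that contains a $k$-term arithmetic progression of every difference in $[L]$. The arithmetic Kakeya conjecture of Katz and Tao, in the form of Green and Ruzsa [15], asserts that for every $\varepsilon>0$ there is a $k$ with $F_k(L)=\Omega(L^{1-\varepsilon})$. It implies that Besicovitch sets have full upper Minkowski dimension in every Euclidean space.

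**Theorem 1.3.** *For every $k\ge2$ there is a full self-join-free query $Q_k$ with ternary atoms and the following property. For $L\ge2$ and $N=2^{(k+1)L}$, there are explicit statistics $\Sigma_{k,L}$, one power law per atom, with*
$$\Omega\Big(N^{k+2}\frac{L}{F_k(L)}\Big)\le U(Q_k,\Sigma_{k,L})\le O\Big(N^{k+2}\frac{L}{F_k(L)}\log^5L\Big).$$
*The constants depend only on $k$.*

Since $L=\Theta(\log N)$, the conjecture is equivalent to the following statement about joins: for every $\varepsilon>0$, some $Q_k$ has worst-case output size $O(N^{k+2}\log^\varepsilon N)$ under these statistics.

**Closely related work.** Normal relations come from work on bag containment [3], and [1] proves that one of them is a worst case for simple norms. For cardinalities alone, product instances suffice [6, 8, 14]. The degree sequence bound [11] and its implementation SafeBound [12] use entire or compressed sequences, and their analysis concerns Berge-acyclic queries.

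Partitioning by degree is due in this setting to Joglekar and Ré [16]. Applying [1] to each class of values with comparable ranks gives the polylogarithmic approximation for full queries mentioned above, and we do not claim it as new. The algorithms of [1, 5] meet the polymatroid bound for norms.

Our cloning step is in the spirit of Zykov symmetrization [21], and our sampling probabilities resemble the sensitivities of Langberg and Schulman [17]. The folding and covering of progressions in Section 6 follow Green and Ruzsa [15]. Arithmetic Kakeya sets have also been used recently for lower bounds on hashing [9].

## 2 Applications

### 2.1 Cardinality Estimation

*Other statistics.* Suppose that an estimator holds any information about simple degree sequences that remains true when degrees decrease, such as upper bounds on norms, on histograms or on sums of the largest degrees. Apply Theorem 1.1 to the sequences of a worst-case database. Up to constant factors in the size and the sequences, this worst case is again the blow-up of a polylogarithmic skeleton.

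*Self-joins.* If a relation occurs in $m$ atoms, give each atom its own copy. The upper bound remains valid. The union of $m$ relations satisfying $\sigma$ satisfies it with slack $m$, because fewer than $r$ values have rank below $\lceil r/m\rceil$ in some copy. The bound is therefore tight for self-joins if constant slack in the statistics is allowed. In this sense it covers homomorphism counts of all directed, edge-colored hypergraphs.

*The size of the skeleton.* Take the Cartesian product of $k$ copies of query (1), so that $n=4k$. Then $U=\Omega(N^{2k}\log^kN)$. A single normal relation that satisfies the statistics with constant slack has only $O(N^{2k})$ tuples. Thus $\Omega(\Lambda^{n/4})$ skeleton tuples can be necessary.

*Non-simple sequences.* The structure theorem fails for these. Let each of three variables have at most $N$ values and be determined by the other two. A Latin square has $N^2$ tuples. In a normal relation every bit must be shared by two variables, which allows only $N^{3/2}$ tuples.

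### 2.2 Query Evaluation

Following [18], call $\Sigma$ *acyclic* if the variables can be ordered so that every $X_\sigma$ precedes the rest of $\mathbf Y_\sigma$. The statistics in our proofs of Theorems 1.2(2) and 1.3 are acyclic. For such statistics a standard algorithm is optimal, even though the optimum is hard to determine. The idea of comparing the work directly with a consistent instance comes from Capelli, Irwin and Salvati [10].

**Proposition 2.1.** *Let $Q$ be full and $\Sigma$ acyclic. On every $\mathbf D$ satisfying $\Sigma$, Generic Join [19] with hash indexes and a compatible variable order takes expected time $O(|\mathbf D|+U(Q,\Sigma))$.*

*Proof.* Assume that no relation is empty, and let the order be $X_1,\dots,X_n$. Stage $i$ considers each assignment $t$ of $X_1,\dots,X_{i-1}$ that is consistent with the projections of all relations. It scans the shortest list of candidates for $X_i$, of length $m(t)\ge1$. The cost is proportional to the size of
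$$A=\{(t,j,0,\dots,0): j\in[m(t)]\}.$$
By (2), it suffices to show that $A$ satisfies each $\sigma$.

If $X_\sigma$ precedes $X_i$, then no degree in $\Pi_{\mathbf Y_\sigma}A$ exceeds the corresponding degree in the guard. Indeed, when $X_i\in\mathbf Y_\sigma$, the restriction of $t$ to $\mathbf Y_\sigma$ has at least $m(t)$ extensions to $X_i$ in the guard. If $X_\sigma=X_i$, then all degrees are one, and there are no more $X_i$-values than in the guard. If $X_\sigma$ follows $X_i$, the projection has at most one tuple. ∎

## 3 Background on Normal Relations

Up to renaming values, a *normal relation* [1, 3] is generated by independent coordinates, each visible to some set of variables. The value of a variable is the list of coordinates that it sees. The blow-up of one skeleton tuple is normal, with the bits of $z_1,\dots,z_n$ as coordinates.

For $t\in T$, the projection of its blow-up to $\mathbf Y$ depends only on $\tau=t_{\mathbf Y}$ and has $\mathrm{wt}(\tau)$ tuples. Different $\tau$ give disjoint sets. Hence
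$$|\Pi_{\mathbf Y}\widehat T|=\sum_{\tau\in\Pi_{\mathbf Y}T}\mathrm{wt}(\tau).$$
A value $a$ has $\mathrm{wt}(a)$ clones. By symmetry, each of them has the same degree in $\Pi_{\mathbf Y}\widehat T$, namely
$$\deg_{\mathbf Y}(a)=\frac1{\mathrm{wt}(a)}\sum_{\tau\in\Pi_{\mathbf Y}T,\ a\in\tau}\mathrm{wt}(\tau). \tag{3}$$

Slack costs only a constant factor.

**Lemma 3.1.** *If $A$ satisfies $\Sigma$ with integer slack $c$, then $A$ is a union of $c^{2s}$ relations that satisfy $\Sigma$.*

*Proof.* For each $\sigma$, color every $\tau\in\Pi_{\mathbf Y_\sigma}A$ with two residues modulo $c$. The first is the rank $r$ of its $X_\sigma$-value. The second is the position of $\tau$ among the tuples of the projection that contain this value. Within one color, different values have different numbers $\lceil r/c\rceil$, and the value of rank $r$ has degree at most $d^\sigma_{\lceil r/c\rceil}$. Now partition $A$ by the colors of its $s$ projections. ∎

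With (2), this proves the right-hand inequality of Theorem 1.1.

## 4 Proof of Theorem 1.1

It remains to compress an arbitrary relation into a small skeleton. We treat one variable at a time, keeping a few of its values and cloning them to make up for the others.

Cloning a value raises the degrees of its neighbors, so the neighbors may need to be cloned as well. To control degrees, every value needs at least a constant fraction of the average number of clones of its neighbors. To control ranks, every value should have a bounded expected number of clones. The hitting probabilities of a random walk meet both requirements.

Suppose that the values of a skeleton are partitioned into *classes*. The weight $\mathrm{wt}(C)$ of a class is the sum of the weights of its values. In the next lemma, a *copy* of a value inherits its variable, its class, and all its exponents except the $i$-th.

**Lemma 4.1.** *Let $T$ be a nonempty skeleton with at most $K$ classes, in which $\ell_i(a)=0$ for every $a$. By deleting tuples and replacing occurrences of values by copies, one can obtain a skeleton $T'$ such that:*

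- *(a) the total weight of the tuples of $T'$ is at least half that of $T$;*
- *(b) the surviving tuples of $T$ have at most $12K$ distinct $X_i$-values;*
- *(c) in each tuple of $T'$, the $X_i$-value has the largest $i$-th exponent;*
- *(d) the weight of each class grows by a factor of at most $\Gamma$;*
- *(e) for each $\sigma$ and each $X_\sigma$-value of $T'$, $\deg_{\mathbf Y_\sigma}$ is at most $\Gamma$ times that of the value it came from.*

*Proof.* Call the values of $X_i$ *targets*.

**The walk.** From a value $a$ of a variable $V\ne X_i$, take a step as follows. Choose $\mathbf Y$ uniformly from the family $\{\mathbf X\}\cup\{\mathbf Y_\sigma:X_\sigma=V\}$. Choose $\tau\in\Pi_{\mathbf Y}T$ containing $a$, with probability proportional to $\mathrm{wt}(\tau)$. Move to a uniformly random value of $\tau$.

The walk stops when it is at a target. Let $p(\xi|a)$ be the probability that the walk from $a$ stops at $\xi$. Then $p(\xi|\xi)=1$ and $\sum_\xi p(\xi|a)\le1$. For a non-target $a$ and any $\mathbf Y$ in its family, conditioning on the first step gives
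$$\sum_{\tau\in\Pi_{\mathbf Y}T,\ a\in\tau}\mathrm{wt}(\tau)\sum_{b\in\tau}p(\xi|b)\ \le\ n(s+1)\,\mathrm{wt}(a)\deg_{\mathbf Y}(a)\,p(\xi|a). \tag{4}$$

**Sampling and copying.** For a class $C$, put
$$p(\xi|C)=\frac1{\mathrm{wt}(C)}\sum_{a\in C}\mathrm{wt}(a)\,p(\xi|a).$$
Let $\pi(\xi)$ be $\max_Cp(\xi|C)$ rounded up to an integer power of two. Then $0<\pi(\xi)\le1$ and $\sum_\xi\pi(\xi)\le2K$. Put $\mu(a,\xi)=p(\xi|a)/\pi(\xi)$.

Sample each target $\xi$ independently with probability $\pi(\xi)$, and delete the tuples whose target is not sampled. In a tuple with sampled target $\xi$, treat each value $a$ as follows.

- If $\mu(a,\xi)<1$, leave $a$ unchanged.
- Otherwise replace $a$ by the copy $(a,\xi)$, whose $i$-th exponent is $\lfloor\log\mu(a,\xi)\rfloor$.

The target itself is always copied. It receives the exponent $\log(1/\pi(\xi))$, which is the largest possible. This gives (c), and it shows that the weight of the tuple is multiplied by exactly $1/\pi(\xi)$.

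Define the random variables
$$Z_a=\sum_{\xi\text{ sampled}}\min\{1,\mu(a,\xi)\},\qquad Z_C=\sum_{\xi\text{ sampled}}\frac{p(\xi|C)}{\pi(\xi)}.$$

**Class weights.** The copy $(a,\xi)$ has weight at most $\mathrm{wt}(a)\mu(a,\xi)$. So the new weight of $C$ is at most $(1+Z_C)\,\mathrm{wt}(C)$.

**Degrees.** Fix $\sigma$, write $\mathbf Y=\mathbf Y_\sigma$, and let $a$ be an $X_\sigma$-value of $T$. Each new $\mathbf Y$-tuple is determined by an old one $\tau$ and a sampled target $\xi$. If no value of $\tau$ is copied, the new tuple is $\tau$ itself, whatever $\xi$ is. Otherwise its weight is at most
$$\mathrm{wt}(\tau)\sum_{b\in\tau}\mu(b,\xi). \tag{5}$$
There are three cases.

- Suppose that $a$ is a sampled target. The weight of $a$ and the weights of all tuples containing it are multiplied by $1/\pi(a)$. By (3), its degree is unchanged.
- Consider a copy $(a,\xi)$ of a non-target. It occurs only in tuples with target $\xi$, and its weight exceeds $\frac12\mathrm{wt}(a)\mu(a,\xi)$. By (3), (4) and (5), its degree is at most $2n(s+1)\deg_{\mathbf Y}(a)$.
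- Consider the unchanged value $a$. The unchanged $\mathbf Y$-tuples contribute at most $\deg_{\mathbf Y}(a)$ to its degree. By (4) and (5), each sampled $\xi$ with $\mu(a,\xi)<1$ adds at most $n(s+1)\mu(a,\xi)\deg_{\mathbf Y}(a)$. Its degree is therefore at most $(1+n(s+1)Z_a)\deg_{\mathbf Y}(a)$.

**Choosing the sample.** Call $t\in T$ *good* if all of the following hold:

- its target is sampled;
- at most $12K$ targets are sampled;
- $Z_a\le16n$ and $Z_C\le16n$ for each of the $n$ values $a$ of $t$ and its class $C$.

Condition on the target of $t$ being sampled. Each $Z_a$ and $Z_C$ is a sum of independent terms in $[0,1]$ with unconditional mean at most one, so its conditional mean is at most two. The number of sampled targets has conditional mean at most $1+2K\le3K$. By Markov's inequality, $t$ fails to be good with conditional probability at most $2n\cdot\frac1{8n}+\frac14=\frac12$.

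A tuple $t$ with target $\xi$ is thus good with probability at least $\pi(\xi)/2$, and its new weight is then $\mathrm{wt}(t)/\pi(\xi)$. So for some sample the good tuples satisfy (a). Fix such a sample and keep only the good tuples.

Property (b) holds because some tuple is good. Deleting tuples cannot increase degrees or class weights. Every remaining value and class occurs in a good tuple, so the estimates above give (d) and (e), since $1+16n^2(s+1)\le\Gamma$. ∎

*Proof of Theorem 1.1.* Let $A$ attain the maximum in (2). Keep one tuple for each element of $\Pi_{\mathbf F}A$. Then $|A|=U(Q,\Sigma)$, and the projection to $\mathbf F$ is injective on $A$. Regard $A$ as a skeleton with all exponents zero.

We define the classes as follows. If a variable $V$ equals $X_\sigma$ for some $\sigma$, give each of its values the least of its ranks in the sequences $\deg_A(\mathbf Y_\sigma|V)$ with $X_\sigma=V$. Class $j$ of $V$ consists of the values whose least rank lies in $[2^j,2^{j+1})$. It has at most $s2^j$ values, and each has degree at most $d^\sigma_{2^j}$ for every such $\sigma$. The values of any other variable form a single class. There are at most $K=n\Lambda$ classes.

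Apply Lemma 4.1 once for each $X_i\in\mathbf F$, and let $T$ be the result. By (b), the surviving tuples of $A$ have at most $12K$ values in each output column. Hence $|T|\le(12n\Lambda)^{|\mathbf F|}$.

The projection to $\mathbf F$ is still injective on $T$. Later rounds do not alter earlier exponents, so (c) gives $\mathrm{wt}(t_{\mathbf F})=\mathrm{wt}(t)$ for all $t\in T$. By (a),
$$\sum_{\tau\in\Pi_{\mathbf F}T}\mathrm{wt}(\tau)\ge2^{-n}\,U(Q,\Sigma).$$

It remains to check the slack. Fix $\sigma$ and $r$, and let $j\ge0$ be least with $2^j\ge\lceil r/c\rceil$. By (e), the clones of $X_\sigma$-values in classes $j$ and above have degree at most
$$\Gamma^nd^\sigma_{2^j}\le c\,d^\sigma_{\lceil r/c\rceil}.$$
If $j=0$, these are all the clones. If $j>0$, then $2^j<2r/c$. By (d), the classes below $j$ then have fewer than $\Gamma^ns2^j<r$ clones. In both cases the $r$-th largest degree in $\widehat T$ is at most $c\,d^\sigma_{\lceil r/c\rceil}$. ∎

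## 5 Computing the Bound

### 5.1 Short Certificates

*Proof of Theorem 1.2(1).* Every variable occurs in some $\mathbf Y_\sigma$. So in a feasible skeleton every value has weight at most $c^2\max_\sigma\sum_rd^\sigma_r$. The exponents, like $\Lambda$, are therefore at most linear in the input length, and a feasible skeleton has polynomial size.

By (3), the degree sequences of its blow-up are staircases computable in polynomial time. Feasibility and the objective can thus be checked in polynomial time.

There are polynomially many feasible skeletons with one tuple, and we can try them all. Each tuple of a feasible skeleton is feasible by itself. The best single tuple is therefore within a factor $(12n\Lambda)^n$ of $\mathrm{SB}$, and Theorem 1.1 completes the proof. ∎

### 5.2 Nearly Extremal Relations

Theorems 1.2(2) and 1.3 rely on the same two lemmas. The first says that a relation which nearly attains two crossing product bounds has the proportions of a product at most of its tuples.

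**Lemma 5.1.** *Let $\mathcal P,\mathcal P'$ be partitions of a fixed set of variables, such that a block of one meets a block of the other in at most one variable. Let $A$ be a relation over these variables with $|\Pi_{\mathbf Y}A|\le B_{\mathbf Y}$ for all blocks $\mathbf Y$, where*
$$\prod_{\mathbf Y\in\mathcal P}B_{\mathbf Y}=\prod_{\mathbf Y\in\mathcal P'}B_{\mathbf Y}=B.$$
*There is a nonnegative function $g$ on the values with the following properties. For every $x$, each variable has at most $2^x$ values $a$ with $g(a)\le x$. For every $0<\varepsilon\le\frac12$, all but $O(\varepsilon B)$ tuples $t\in A$ are* regular, *meaning that*
$$\Big|\sum_{V\in\mathbf Y}g(t_V)-\log B_{\mathbf Y}\Big|=O(\log(1/\varepsilon))\quad\text{for every block }\mathbf Y. \tag{6}$$

*Proof.* For a value $a$ of $V$, let $\mathbf Y$ be the block of $\mathcal P$ containing $V$. Let $q(a)$ be the degree of $a$ in $\Pi_{\mathbf Y}A$ divided by $B_{\mathbf Y}$. Define $q'$ in the same way from $\mathcal P'$. Over the values of one variable, each of $q$ and $q'$ sums to at most one. So $g=-\log q$ has the first property.

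A tuple is determined by its projections to the blocks of either partition. Hence at most $Bq(a)$ tuples contain $a$. The variables of a block $\mathbf Y\in\mathcal P$ lie in different blocks of $\mathcal P'$, so at most $B\prod_{a\in\tau}q'(a)$ tuples have $t_{\mathbf Y}=\tau$. The same holds with the partitions exchanged.

It follows that each of the following conditions fails for at most $\varepsilon B$ tuples:

- $q(t_V)\ge\varepsilon q'(t_V)$, for a given variable $V$;
- $B_{\mathbf Y}\prod_{V\in\mathbf Y}q'(t_V)\ge\varepsilon$, for a given $\mathbf Y\in\mathcal P$;
- $B_{\mathbf Y}\prod_{V\in\mathbf Y}q(t_V)\ge\varepsilon$, for a given $\mathbf Y\in\mathcal P'$;
- $B\prod_Vq(t_V)\le1/\varepsilon$.

For the last condition, use $\sum_t\prod_Vq(t_V)\le1$.

If all conditions hold, then every factor $B_{\mathbf Y}\prod_{V\in\mathbf Y}q(t_V)$ is at least $\varepsilon^{O(1)}$. The product of these factors over either partition is at most $1/\varepsilon$. So each factor is also at most $\varepsilon^{-O(1)}$, which gives (6). ∎

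Given $N$, a *box* of *shape* $\kappa$ and *width* $w\ge0$ is a product $I\times J$ with $|I|\le2^{\kappa+w}$ and $|J|\le N2^{w-\kappa}$. The second lemma says that different shapes require different input tuples.

**Lemma 5.2.** *Let $0<\gamma\le1$. Suppose that a binary relation $R$ has at least $\gamma N$ pairs in each of $h$ boxes of width $w$, whose shapes are pairwise at least $2w+\log(8/\gamma)$ apart. Then $|R|\ge h\gamma N/2$.*

*Proof.* Boxes of shapes $\kappa<\kappa'$ share at most $N2^{2w+\kappa-\kappa'}$ pairs. Summing two geometric series, each box shares at most $\gamma N/2$ pairs with all the others together. ∎

### 5.3 Hardness of Approximation

We reduce from Label Cover. An instance is a biregular bipartite graph with $\lambda_1$ left vertices, $\lambda_2$ right vertices and edge set $E$. Every vertex has its own set of labels. Every edge has a nonempty set of satisfying pairs of labels of its endpoints. For every constant $\rho>0$, it is NP-hard to distinguish the following cases [7, 13, 20]: some choice of one label per vertex satisfies all edges, or every choice satisfies less than a $\rho$ fraction.

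*Proof of Theorem 1.2(2).* The query $Q_0$ has the variables $O,Z,W$ and $V_i,\bar V_i$ for $i\in[3]$. Let
$$\mathcal P=\{V_1\bar V_1,\ V_2\bar V_2,\ V_3\bar V_3,\ W\},\qquad \mathcal P'=\{V_1V_2V_3,\ \bar V_1\bar V_2\bar V_3W\}.$$
There is an atom on $\{O\}\cup\mathbf Y$ for each of these six blocks $\mathbf Y$, and there are three atoms $R_i(Z,V_i,\bar V_i)$.

Fix a small constant $\eta>0$ and take $\rho=\eta^5/512$. Number the left labels, the right labels and the edges, each consecutively from one. Let $m$ exceed all these numbers and be large in terms of $\eta$. Put $N=2^{m^4}$ and $\delta_e=m^3e$, and define
$$P_1=\{m\alpha\},\qquad P_2=\{m^2\beta\},\qquad P_3=\{m^4-m\alpha-m^2\beta-\delta_e:(\alpha,\beta)\text{ satisfies }e\}.$$
Here $\alpha$ ranges over left labels and $\beta$ over right labels. The statistics are as follows.

1. Each $(\mathbf Y|O)$ has a sequence of length $2^{\delta_{|E|}}$. At rank $r$, let $e$ be least with $r\le2^{\delta_e}$. The entry is $N$ for each $V_i\bar V_i$, it is $N2^{-\delta_e}$ for $W$ and for $V_1V_2V_3$, and it is $N^3$ for $\bar V_1\bar V_2\bar V_3W$.
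2. For $(\bar V_i|V_i)$, the entry at rank $r$ is $\max\{N2^{-\kappa}:\kappa\in P_i,\ r\le2^\kappa\}$, or zero if this set is empty.
3. For $i=1,2$, the sequence for $(V_i\bar V_i|Z)$ has the single entry $\lambda_iN$.

These staircases have size polynomial in $m$. We work with formulation (2).

**Satisfiable instances.** Fix a satisfying choice of labels. For an edge $e$ with labels $(\alpha,\beta)$, put
$$\kappa_1=m\alpha,\qquad\kappa_2=m^2\beta,\qquad\kappa_3=m^4-\kappa_1-\kappa_2-\delta_e.$$
Form the product in which $O$ has $2^{\delta_e-1}$ fresh values, $V_i\in[2^{\kappa_i}]$, $\bar V_i\in[N2^{-\kappa_i}]$, $W\in[N2^{-\delta_e}]$ and $Z=0$. Let $A$ be the union of these products.

The edges up to $e$ use at most $2^{\delta_e}$ values of $O$, so item 1 holds. The projection of $A$ to $V_i\bar V_i$ is a union of rectangles $[2^\kappa]\times[N2^{-\kappa}]$ with $\kappa\in P_i$, so item 2 holds. For $i=1,2$ there is one rectangle per vertex, so item 3 holds. Thus $U\ge|A|=\frac12|E|N^4$.

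**Instances of value less than $\rho$.** Let $A$ satisfy the statistics. By item 3, $Z$ is constant. For an $O$-value $o$, let $r(o)$ be the least of its six ranks, and let $e(o)$ be the least $e$ with $r(o)\le2^{\delta_e}$.

The slice $A_o$ of tuples containing $o$, taken on the seven variables other than $O,Z$, satisfies the hypothesis of Lemma 5.1 with $B=N^42^{-\delta_{e(o)}}$. Let $\theta_e\in[0,1]$ be the largest ratio $|A_o|/B$ with $e(o)=e$, or zero if there is no such $o$. At most $6\cdot2^{\delta_e}$ values have $e(o)=e$, so
$$|A|\le6N^4\sum_e\theta_e. \tag{7}$$

Suppose that $\theta_e\ge\eta$, and apply Lemma 5.1 with $\varepsilon=1/m$ to a slice attaining it. By (6), the regular tuples with $\lfloor g(t_{V_i})\rfloor=j$ have their $V_i\bar V_i$-pairs in one box of shape $j$ and width $w=O(\log m)$. Only $O(m^4)$ values of $j$ occur.

Let $j$ be at distance $\Delta>0$ from $P_i$. We count the pairs of $\Pi_{V_i\bar V_i}A$ in this box. The $V_i$-values of rank at most $2^{j-\Delta}$ contribute at most $N2^{w-\Delta}$ pairs. By item 2, every other $V_i$-value has degree at most $N2^{-j-\Delta}$, so these values also contribute at most $N2^{w-\Delta}$ pairs. Hence at most $2B\cdot2^{w-\Delta}$ regular tuples of the slice have this $j$.

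Discard the tuples with $\Delta>w+5\log m$ for some $i$. This removes $O(B/m)$ tuples, so at least $\eta B/2$ regular tuples remain. In each of them, $g(t_{V_i})$ is within $O(\log m)$ of a unique $\kappa_i\in P_i$.

By (6), the sum $\kappa_1+\kappa_2+\kappa_3$ is within $O(\log m)$ of $m^4-\delta_e$. Both numbers are multiples of $m$, so they are equal. By uniqueness of digits in base $m$, we have $\kappa_1=m\alpha$ and $\kappa_2=m^2\beta$ for a pair $(\alpha,\beta)$ that satisfies $e$. This pair is determined by $\kappa_3$.

Let $x_i(\kappa)N$ be the number of $V_i\bar V_i$-pairs of remaining tuples with $\kappa_i=\kappa$. Since $\kappa_i$ depends only on $t_{V_i}$, we have $\sum_\kappa x_i(\kappa)\le1$. Counting tuples through $\mathcal P$ gives
$$\frac\eta2\le\sum_{\kappa_3}x_1(\kappa_1)\,x_2(\kappa_2)\,x_3(\kappa_3).$$
So some pair satisfying $e$ has $x_1(m\alpha)\ge\eta/2$ and $x_2(m^2\beta)\ge\eta/2$. The pairs counted by $x_i(\kappa)$ lie in a box of shape $\kappa$ and width $w'=O(\log m)$, where $w'$ does not depend on $e$.

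Call a left label $\alpha$ *heavy* if $\Pi_{V_1\bar V_1}A$ has at least $\eta N/2$ pairs in a box of shape $m\alpha$ and width $w'$. Define heavy right labels in the same way, using $V_2\bar V_2$ and $m^2\beta$. We have shown that every edge with $\theta_e\ge\eta$ is satisfied by two heavy labels.

By Lemma 5.2 and item 3, side $i$ has at most $4\lambda_i/\eta$ heavy labels. So on each side at most an $\eta/4$ fraction of the vertices have more than $16/\eta^2$ heavy labels. By biregularity, these vertices touch at most an $\eta/2$ fraction of the edges.

Give each vertex a random heavy label, if it has one. If an $\eta$ fraction of the edges had $\theta_e\ge\eta$, this would satisfy an expected fraction of at least $\frac\eta2(\eta^2/16)^2=\rho$, a contradiction. Therefore $\sum_e\theta_e\le2\eta|E|$, and (7) gives $U\le12\eta|E|N^4$.

The two cases differ by the factor $1/(24\eta)$, and $\eta$ is arbitrary. ∎

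## 6 Power-Law Degree Sequences

We now prove Theorem 1.3. Write $F=F_k(L)$, and note that $F\le kL$. With $V_{2k+2}=V_0$, let
$$Q_k=\bigwedge_{j=0}^{2k+1}E_j(O,V_j,V_{j+1})\ \wedge\ \bigwedge_{i=0}^{k-1}R_i(Z,V_{2i},V_{2i+1}).$$
The sequence for $(V_jV_{j+1}|O)$ is $\lfloor B_j(r)\rfloor$ for $r\le2^{kL}$, where
$$B_j(r)=\begin{cases}Nr^{-1/k}&\text{if } j=1,3,\dots,2k-1,\\ N/r&\text{if } j=2k,\\ N&\text{otherwise.}\end{cases}$$
The sequence for $(V_{2i}V_{2i+1}|Z)$ is $\lfloor N^2/r\rfloor$ for $r\le N^2$.

The product of the $B_j(r)$ is $N^{k+1}/r$, both over the even $j$ and over the odd $j$. To approach this many cycles, an $O$-value of rank about $2^{k\delta}$ needs boxes whose shapes form a progression of difference $\delta$. The relations $R_i$ must spend about $N$ tuples per $Z$-value on every shape that is used.

### 6.1 The Lower Bound

Take a set attaining $F_k(L)$. Let $S$ consist of the integers in $[L,(k+1)L)$ that are congruent modulo $L$ to one of its elements. Then $|S|\le kF$.

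For each $\delta\in[L]$, shift the progression of difference $\delta$ by a multiple of $L$ so that it starts in $[L,2L)$. Let $b$ be its last term. Then $b-i\delta\in S$ for $0\le i<k$, and $b-k\delta\ge0$. Form the product in which $O$ has $2^{k\delta-1}$ fresh values, $Z\in[\lfloor N/|S|\rfloor]$, and
$$V_{2i}\in[2^{b-i\delta}]\ \ (i\le k),\qquad V_{2i+1}\in[N/2^{b-i\delta}]\ \ (i<k),\qquad V_{2k+1}\in[N/2^b].$$
Let $A$ be the union of these $L$ products.

An $O$-value created for $\delta$ has degree $B_j(2^{k\delta})$ in the $j$-th sequence, and at most $2^{k\delta}$ values are created for differences up to $\delta$. Each $Z$-value has degree at most $|S|N$, and there are at most $N/|S|$ of them. So $A$ satisfies the statistics, and
$$|A|=\tfrac12LN^{k+1}\lfloor N/|S|\rfloor=\Omega(N^{k+2}L/F).$$

### 6.2 The Upper Bound

Let $A$ satisfy the statistics. For an $O$-value $o$ and a $Z$-value $z$, let $r(o)$ and $r(z)$ be their least ranks. Only $O(1)$ values share any least rank. Put $\delta(o)=\lfloor(\log r(o))/k\rfloor\in\{0,\dots,L\}$.

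Fix $z$, and let $A_{o,z}$ be the slice of $A$ on the variables $V_j$. Define
$$\theta_\delta=\max_{o:\ \delta(o)=\delta}\frac{|A_{o,z}|}{N^{k+1}/r(o)}\in[0,1],$$
with $\theta_\delta=0$ if there is no such $o$. For each $\delta$, the sum of $1/r(o)$ over the values with $\delta(o)=\delta$ is $O(1)$. So $z$ occurs in $O(N^{k+1}\sum_\delta\theta_\delta)$ tuples of $A$.

Let $R$ be the set of all $V_{2i}V_{2i+1}$-pairs, for $i<k$, that occur together with $z$. Put $\lambda=|R|/N$, so that $\lambda\le kN/r(z)$.

**Lemma 6.1.** $\displaystyle\sum_\delta\theta_\delta=O\Big(\lambda\,\frac LF\log^4L+\frac1L\Big).$

*Proof.* Fix $\theta\in[L^{-2},1]$ and let $D=\{\delta:\theta_\delta\ge\theta\}$. We show that
$$\theta|D|=O\big(\lambda(L/F)\log^3L\big). \tag{8}$$
The lemma follows by summing over $O(\log L)$ dyadic values of $\theta$, since the terms with $\theta_\delta<L^{-2}$ add up to $O(1/L)$. We may assume that $D$ is nonempty.

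Let $\delta\in D$, let $o$ attain $\theta_\delta$, and put $B=N^{k+1}/r(o)$. Apply Lemma 5.1 to $A_{o,z}$, taking the even and the odd edges of the cycle as the two partitions. Choose $\varepsilon$ to be a small constant times $L^{-2}$, so that at least $\theta B/2$ tuples are regular.

For a regular tuple $t$, put $b=\lfloor g(t_{V_0})\rfloor$. Using (6) along the cycle, we get for all $i<k$
$$|g(t_{V_{2i}})-(b-i\delta)|\le w,\qquad |g(t_{V_{2i+1}})-\log N+(b-i\delta)|\le w,$$
where $w=O(\log L)$.

Let $x_{i,b}N$ be the number of $V_{2i}V_{2i+1}$-pairs of regular tuples with a given $b$. These pairs belong to $R$ and lie in a box of shape $b-i\delta$ and width $w$. For each $i$ the slice has at most $N$ such pairs, and each is counted for at most $2w+1$ values of $b$. Hence $x_{i,b}\le1$ and $\sum_bx_{i,b}\le2w+1$.

Counting tuples through the even edges, and using $k\ge2$,
$$\frac\theta2\le\sum_b\prod_{i<k}x_{i,b}\le\sum_b\big(\min_ix_{i,b}\big)\big(\max_ix_{i,b}\big)\le k(2w+1)\max_b\min_ix_{i,b}.$$
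So some $b=b_\delta$ has $x_{i,b}\ge\gamma$ for all $i<k$, where $\gamma=\theta/(2k(2w+1))$.

Let $S=\{b_\delta-i\delta:\delta\in D,\ i<k\}$. For every shape in $S$, the relation $R$ has at least $\gamma N$ pairs in a box of that shape and width $w$. Since $2w+\log(8/\gamma)=O(\log L)$, Lemma 5.2 applies to a subset of $\Omega(|S|/\log L)$ of these shapes. It gives
$$|S|=O(\lambda\log^2L/\theta).$$

The set $S$ contains a $k$-term progression of each difference in $D$. For a uniformly random integer $u\in[-L,L]$, the translate $D+u$ contains any given element of $[L]$ with probability $|D|/(2L+1)$. Thus $O((L/|D|)\log L)$ translates cover $[L]$.

If $a+i\delta\in S$, then $a+i(\delta+u)\in S+iu$. So the union of the sets $S+iu$, over the chosen $u$ and $0\le i<k$, contains a progression of every difference in $[L]$. Therefore
$$F=O\big(|S|\,(L/|D|)\log L\big),$$
which proves (8). ∎

To finish, we sum $\sum_\delta\theta_\delta$ over all $z$, in three ranges.

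- There are $O(N/L)$ values with $r(z)\le N/L$. Each contributes at most $L+1$, for a total of $O(N)$.
- For $r(z)\ge NL$, use the inequality $\theta_\delta\le\lambda^2$. It holds because the $V_0V_1$-pairs and the $V_2V_3$-pairs lie in $R$. The total is $O(L\sum_{r\ge NL}N^2/r^2)=O(N)$.
- The remaining $O(NL)$ values have $\sum_z\lambda=O(N\log L)$. By Lemma 6.1, they contribute $O(N(L/F)\log^5L+N)$.

Since $L/F\ge1/k$, we obtain $|A|=O(N^{k+2}(L/F)\log^5L)$. This completes the proof of Theorem 1.3. ∎

## 7 Conclusions

For norms of simple degree sequences, one normal database is a worst case. For the entire sequences and self-join-free queries, polylogarithmically many suffice up to constant factors, and this gives a tight bound. Choosing how they overlap is NP-hard for a fixed query. For power laws, the choice includes the arithmetic Kakeya problem.

The constants in Theorem 1.1 are large, and we have not tried to optimize them. Two questions remain open. For which queries can the worst case be approximated within a constant factor in polynomial time? And can every full query be evaluated in time $O(|\mathbf D|+U(Q,\Sigma))$? We proved the latter only for acyclic statistics.
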